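# On the extinction of intermediate types among cooperators, defectors and moody conditional cooperators in the multiplayer iterated Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on the Prisoner's Dilemma find steady cooperators and defectors alongside moody conditional cooperators, who reciprocate only after having cooperated themselves. Grujić, Cuesta and Sánchez [J. Theor. Biol. **300**, 299 (2012)] showed that these three types can coexist under the replicator dynamics, assuming that unconditional players sit at the two extremes. We ask what happens to those in between. To their infinitely iterated $n$-player game we add players who cooperate with fixed intermediate probabilities. We keep a single conditional strategy, whose response to its opponents is linear, with slopes $\beta_C>0$ after cooperating and $\beta_D\in[0,\beta_C]$ after defecting, and is never lower in the first case than in the second. If $\beta_D<\beta_C$ and $(T-R)\beta_D\le(P-S)\beta_C$, as is always true for the moody strategy $\beta_D=0$, we prove that all intermediate types die out, for every $n$ and from every interior initial condition. This bound on the ratio of the slopes cannot be improved. If instead the slopes are equal and $T+S>R+P$, as for plain conditional cooperators with the experimental payoffs, any intermediate type destroys the coexistence of cooperators and defectors.

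## 1. Introduction

People facing a social dilemma do not all behave alike. Public goods experiments sort subjects into a few types, typically free riders, conditional cooperators and sometimes steady cooperators (Fischbacher et al., 2001; Kurzban and Houser, 2005). The same three types appear in the spatial Prisoner's Dilemma (PD), where conditional cooperation takes a particular form: subjects respond to their neighbors after cooperating, but hardly at all after defecting (Grujić et al., 2010, 2014). This behavior is called moody conditional cooperation.

Grujić et al. (2012) studied the three types in the iterated multiplayer PD and found, for small groups, attractors of the replicator dynamics at which all of them are present. Their unconditional players cooperate with probability either $p$ or $1-p$. They mentioned that real subjects may have many different propensities to cooperate, but left this out of the model. They also reported that replacing moody by plain conditional cooperators changes their results only quantitatively.

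This leaves a simple question: why should unconditional players come in two kinds? A player who tosses a coin every round is no more complicated than a cooperator or a defector. In a one-shot game she would earn the average of their payoffs and be neutral at any rest point containing both. In an iterated game she elicits her own pattern of responses, and she may do better or worse than that average. If she does better, the coexistence of three types is an artefact of having left her out.

Splitting into high and low contributors is known in games with continuous investments, where it comes from the curvature assumed for costs and benefits (Doebeli et al., 2004; Brännström et al., 2011). Here any curvature must be generated by the other players' responses. For two players there are good tools to find it: a memory-one strategy imposes a linear relation on the frequencies of the four outcomes (Press and Dyson, 2012; Hilbe et al., 2013; Akin, 2016), and the payoffs attainable against it form a known polygon (McAvoy and Nowak, 2019). Baek et al. (2016) have compared the evolution of stochastic and deterministic two-player strategies. The linear relation has a multiplayer version (Hilbe et al., 2014), but it does not determine the payoffs we need, because conditional cooperators also react to each other. We know of no result that settles the question for $n\ge3$.

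In this paper we answer it for all group sizes, in populations with one conditional strategy of the linear, monotone kind specified in Sec. 2. Let $\beta_C$ and $\beta_D$ be the slopes of its response after cooperating and after defecting. If $\beta_D<\beta_C$ and

$$
(T-R)\,\beta_D\le(P-S)\,\beta_C, \tag{1}
$$

then every intermediate propensity goes extinct. Moody conditional cooperators satisfy (1) in every PD, so for them the reduction to three types is a consequence of the dynamics. If the slopes are equal and $T+S>R+P$, the opposite happens, and any intermediate type prevents cooperators and defectors from persisting together. With the payoffs of the experiment, moodiness therefore makes a qualitative difference as soon as a fourth type is admitted. The main step is an inequality for the stationary state of a group, which we prove without solving its Markov chain.

Section 2 describes the model. Section 3 treats pairs, where everything can be computed, and shows that an intermediate type can be stable when (1) fails. Section 4 proves the main result for arbitrary $n$, and Sec. 5 deals with equal slopes. Section 6 discusses the implications and limitations. An appendix collects three standard facts.

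## 2. Strategies, payoffs and dynamics

Groups of $n\ge2$ players are drawn at random from an infinite population and play infinitely many rounds. In every round each player takes one action against her $m=n-1$ opponents and receives from each of them the usual PD payoff. We assume $T>R>P\ge S$, which includes the experimental values $T=10$, $R=7$, $P=S=0$.

An *unconditional* player of *propensity* $s$ cooperates with probability $s$, independently in every round. The population contains an arbitrary finite set of propensities in $[1-p,p]$, where $1/2<p<1$. This set includes the cooperators C ($s=p$) and the defectors D ($s=1-p$). The other propensities are called *intermediate*.

There is also one *conditional* strategy X. If a fraction $y$ of her opponents cooperated in the last round, an X player cooperates with probability $p_0+\beta_Cy$ if she cooperated herself, and with probability $q+\beta_Dy$ if she defected. We assume throughout that

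$$
0<q\le p_0,\qquad 0\le\beta_D\le\beta_C,\qquad p_0<p_1\equiv p_0+\beta_C<1. \tag{2}
$$

The moody strategy of Grujić et al. (2012) has $\beta_D=0$, and all the parameter sets they display satisfy (2). Plain conditional cooperators have $\beta_D=\beta_C$ and $q=p_0$. We abbreviate

$$
\delta=\beta_C-\beta_D,\qquad A=1-p_0+q,\qquad \Delta=T+S-R-P.
$$

Note that $q+\beta_C<A\le1$.

The actions in a group form an ergodic Markov chain, and payoffs are stationary averages per round and per opponent. Suppose that a player cooperates with frequency $s$, a randomly chosen opponent with frequency $\kappa$, and both together with frequency $\pi$. Her payoff is

$$
P+(T-P)\kappa-(P-S)s-\Delta\pi. \tag{3}
$$

If she is unconditional then $\pi=s\kappa$, where $\kappa=\kappa(s)$ depends on her propensity and on the types of her opponents. Her payoff and its derivative become

$$
w(s)=P+h(s)\kappa(s)-(P-S)s,\qquad w'(s)=h(s)\kappa'(s)-c(\kappa(s)), \tag{4}
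$$

where

$$
\begin{aligned}
h(s)&=T-P-\Delta s=(T-P)(1-s)+(R-S)s,\\
c(\kappa)&=P-S+\Delta\kappa=(T-R)\kappa+(P-S)(1-\kappa).
\end{aligned}
$$

Here $h$ is the benefit of an opponent's cooperation and $c$ is the cost of one's own. Both are positive. If no opponent is conditional, $w$ is affine and strictly decreasing.

Let $x_i$ be the frequency of type $i$, and $W_i$ its payoff averaged over $m$ opponents drawn independently from the population. We write $W(s)$ for this average when the type is a propensity $s$. Frequencies follow the replicator equation

$$
\dot x_i=x_i\,(W_i-\overline W),\qquad \overline W=\sum_ix_iW_i .
$$

An initial condition is *interior* if all types are present. A rest point is *linearly stable* if all eigenvalues of the linearization have negative real part.

## 3. Pairs of players

### 3.1. Payoff against a conditional cooperator

Let X play against any single partner, with $s$, $\kappa$ and $\pi$ defined from the partner's point of view. In the stationary state X cooperates equally often in two consecutive rounds, so

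$$
A\kappa=q+\beta_Ds+\delta\pi. \tag{5}
$$

This is the linear relation mentioned in the Introduction. If $\delta>0$ we can eliminate $\pi$ from (3), and the partner's payoff becomes

$$
P+\frac{\Delta q}{\delta}+bs-g\kappa,\qquad
b=\frac{\Delta\beta_D}{\delta}-(P-S),\qquad g=\frac{\Delta A}{\delta}-(T-P). \tag{6}
$$

Since $\delta b=(T-R)\beta_D-(P-S)\beta_C$, condition (1) says that $b\le0$. When $b=g=0$ the partner's payoff does not depend on what she does, and X is an *equalizer* (Boerlijst et al., 1997; see also Ely and Välimäki, 2002).

Against an unconditional partner, (5) gives

$$
\kappa(s)=\frac{q+\beta_Ds}{A-\delta s}. \tag{7}
$$

This function is increasing. It is affine if $\delta=0$ and strictly convex if $\delta>0$. We denote this partner's payoff by $V(s)$.

### 3.2. An example

Take the experimental payoffs and the parameters that Grujić et al. (2012) use as representative: $p=0.83$, $q=0.2$, $p_0=0.4$, $p_1=0.8$, $\beta_D=0$. Then $\kappa(s)=1/(4-2s)$.

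Compare this moody strategy with the plain one that cooperates with probability $u(1+y)$, where $u=2/(2.34\times3.66)\approx0.2335$. Its function $\kappa$ takes the same values at $s=p$ and $s=1-p$. Hence eight of the nine payoffs among C, D and X are identical in the two models. The ninth, that of X against itself, is $2.7727$ for the moody strategy and $2.7683$ for the plain one. After subtracting the diagonal entry from each column, the two payoff matrices are

$$
\begin{pmatrix}0&-0.3366&0.4367\\1.6434&0&-0.1798\\1.0026&-0.0526&0\end{pmatrix},
\qquad
\begin{pmatrix}0&-0.3366&0.4411\\1.6434&0&-0.1754\\1.0026&-0.0526&0\end{pmatrix}.
$$

They have linearly stable interior rest points at $(0.109,0.388,0.503)$ and $(0.101,0.407,0.492)$ respectively. With three strategies the models are almost indistinguishable.

Now introduce a rare player with $s=1/2$. Her payoff against unconditional partners is the average of those of C and D, so her advantage at the rest point is

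$$
x_{\rm X}\Big[V(\tfrac12)-\tfrac12V(p)-\tfrac12V(1-p)\Big].
$$

This equals $-0.034$ in the moody population and $+0.038$ in the plain one. She is expelled from the first and invades the second. Sections 4 and 5 show that these two signs depend neither on the behavioral parameters nor on the group size.

### 3.3. A stable intermediate type

We first look at what can happen when (1) fails. Assume the usual condition $2R>T+S$ and fix a ratio $\beta_D/\beta_C$ with $(P-S)/(T-R)<\beta_D/\beta_C<1$. Then $\Delta>0$, $b>0$ and $z\equiv(R-P)/\Delta>1$. By (6),

$$
g-b=\frac{\Delta}{\delta}(A-A_0),\qquad A_0=\beta_C+\delta z .
$$

Take the slopes small enough that $A_0<1$. For $A$ near $A_0$ put $q=(A-\beta_D)/2-\delta/4$ and $p_0=1-A+q$. At $A=A_0$ we have $q=\delta(2z+1)/4$ and $1-p_1=\delta(2z-1)/4$, so (2) holds nearby.

This choice makes $\kappa(1/2)=1/2$. Since $\kappa$ is convex and $\kappa(1)<1$, we have $\kappa'(1/2)<1$, and $\kappa(s)<s$ exactly when $s>1/2$. Let $r$ be the frequency of cooperation in a pair of X players and $w_{\rm XX}$ their payoff. In such a pair $\pi>r^2$ (Appendix A.3), so (5) gives $r>\kappa(r)$, that is, $r>1/2$. Using (6), define

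$$
\begin{aligned}
G(s)&\equiv V'(s)[s-\kappa(s)]-[V(s)-w_{\rm XX}]\\
&=(b-g)[r-\kappa(s)]-g\,\kappa'(s)[s-\kappa(s)].
\end{aligned}
$$

Fix $s_1\in(1/2,p)$ such that $\kappa'(s_1)<1$ when $A=A_0$. For this value of $A$ we have $g=b$ and thus $G(s_1)<0$. Now decrease $A$ slightly. Both inequalities persist, while $0<g<b$ and $G(1/2)=(b-g)(r-1/2)>0$. Hence $G$ vanishes at some $s^*\in(1/2,s_1)$. Moreover $V$ is strictly concave, and $V'(s^*)=b-g\kappa'(s^*)>0$.

Consider a population in which X has frequency $x$ and the propensity $s^*$ has frequency $1-x$. Because $G(s^*)=0$,

$$
W'(s^*)=xV'(s^*)-(1-x)c(s^*),\qquad
W(s^*)-W_{\rm X}=[s^*-\kappa(s^*)]\,W'(s^*).
$$

Both expressions are increasing affine functions of $x$ and vanish at the same $x^*\in(0,1)$. So $x^*$ is a linearly stable rest point on this edge of the simplex. At this point $W$ is strictly concave with its maximum at $s^*$, so every other propensity earns less than the residents. With Appendix A.2 we obtain the following.

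**Result 1.** *Let $n=2$ and $2R>T+S$. For every ratio $\beta_D/\beta_C<1$ that violates (1), there are a strategy X with this ratio and an intermediate propensity $s^*$ that form a linearly stable rest point, whichever other propensities are admitted.*

## 4. Groups of arbitrary size

In this section $\delta>0$. For $n\ge3$ the analogue of (5) involves the frequency with which two conditional players cooperate together. That frequency depends on triples, and so on. We control this hierarchy using only the signs of its coefficients.

### 4.1. Moment equations

Fix the opponents of a focal player of propensity $s\in[0,1]$, and suppose that $j\ge1$ of them are conditional. Let $a_1,\dots,a_j\in\{0,1\}$ be their actions in a round of the stationary chain, with 1 denoting cooperation. Let $\sigma_0$ be the focal player's action, $\tau$ the number of unconditional opponents who cooperate, and $\sigma=\sigma_0+\tau$. The variables $\sigma_0$, $\tau$ and $(a_1,\dots,a_j)$ are independent, and the law of $\tau$ does not depend on $s$.

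Given these actions, the conditional players cooperate independently in the next round, with probabilities

$$
\varphi_i=q+(p_0-q)a_i+\frac{\beta_D+\delta a_i}{m}\Big(\sigma+\sum_{i'\ne i}a_{i'}\Big). \tag{8}
$$

By (2), this is a polynomial with nonnegative coefficients.

Let $f_k(s)=\mathrm E(a_1\cdots a_k)$, with $f_0=1$. By symmetry, any $k$ distinct conditional players give the same value. Stationarity means that $f_k=\mathrm E(\varphi_1\cdots\varphi_k)$. Expanding the product with $a_i^2=a_i$ and $\sigma_0^2=\sigma_0$, and averaging, we find

$$
f_k=\sum_{l=0}^jM_{kl}(s)f_l,\qquad k=1,\dots,j. \tag{9}
$$

Here $M_{kl}$ collects the monomials that contain exactly $l$ of the $a_i$. It is nonnegative and affine in $s$, with slope $M'_{kl}\ge0$. Setting every $a_i=1$ shows that $\sum_lM_{kl}\le p_1^k<1$. Thus (9) determines the $f_k$ as smooth functions of $s$. Expansions of this kind underlie the duality theory of the contact process (Liggett, 1985).

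We will repeatedly use a *minimum principle*: if a nonnegative matrix $N$ has row sums below 1 and $y_k\ge\sum_{l=1}^jN_{kl}y_l$ for $k=1,\dots,j$, then all $y_k\ge0$. Indeed, a negative minimal entry would satisfy $y_k\ge y_k\sum_lN_{kl}>y_k$.

Differentiating (9) gives

$$
f_k'=\sum_{l\ge1}M_{kl}f_l'+\sum_{l\ge0}M'_{kl}f_l,\qquad
f_k''=\sum_{l\ge1}M_{kl}f_l''+2\sum_{l\ge0}M'_{kl}f_l'. \tag{10}
$$

The quantity to follow is the mean slope of a conditional player's response,

$$
F(s)=\beta_D+\delta f_1(s)>0 .
$$

By the minimum principle all $f_k'\ge0$. The first equation of (10) with $k=1$ then gives $f_1'\ge F/m>0$. Our aim is to show that $1/F$ is concave.

### 4.2. First derivatives

Put $\lambda=F'/F>0$ and $e_k=f_k'-\lambda f_k$. By the definition of $\lambda$,

$$
\beta_De_0+\delta e_1=0. \tag{11}
$$

Since $e_0=-\lambda$, we have $e_1\ge0$. We claim that $e_k>0$ for $2\le k\le j$.

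The idea is to expand only $k-1$ of the factors in $\varphi_1\cdots\varphi_k$. The last factor then averages to $f_1$, and the constant $f_0$ never appears. Write

$$
\varphi_1\cdots\varphi_{k-1}=\psi(\sigma)+\Psi,\qquad \psi(\sigma)=(q+\beta_D\sigma/m)^{k-1},
$$

where $\Psi$ has nonnegative coefficients and each of its monomials contains some $a_i$. As in (9),

$$
\mathrm E(\Psi\varphi_k)=\sum_{l\ge1}N_{kl}(s)f_l,\qquad 0\le N_{kl}\le M_{kl},\qquad N'_{kl}\ge0.
$$

Furthermore $N'_{k1}>0$, because $\Psi\varphi_k$ contains the term $q^{k-1}\delta a_1\sigma_0/m$.

For the other part, (8) shows that $\mathrm E(\varphi_k\mid\sigma)$ is affine in $\sigma$, with slope $F/m$ and mean $f_1$. Hence

$$
f_k=f_1\,\mathrm E\psi+\frac Fm\,\Gamma+\sum_{l\ge1}N_{kl}f_l,\qquad \Gamma=\mathrm{Cov}(\psi(\sigma),\sigma).
$$

Applying $d/ds-\lambda$ and using $F'=\lambda F$, we get

$$
e_k=e_1\mathrm E\psi+\Big[f_1(\mathrm E\psi)'+\frac Fm\Gamma'\Big]+\sum_{l\ge1}N'_{kl}f_l+\sum_{l\ge1}N_{kl}e_l. \tag{12}
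$$

To bound the bracket, let $\xi=\psi(\tau+1)-\psi(\tau)$. This is a nonnegative, nondecreasing function of $\tau$, and $\psi(\sigma)=\psi(\tau)+\sigma_0\xi$. Therefore $(\mathrm E\psi)'=\mathrm E\xi$ and

$$
\Gamma=\mathrm{Cov}(\psi(\tau),\tau)+s\,\mathrm{Cov}(\xi,\tau)+s(1-s)\,\mathrm E\xi .
$$

As $\mathrm{Cov}(\xi,\tau)\ge0$, it follows that $\Gamma'\ge(1-2s)\mathrm E\xi\ge-s\,\mathrm E\xi$. The bracket is thus at least $(f_1-sF/m)\,\mathrm E\xi$. This is nonnegative, because $\varphi_1\ge(\beta_D+\delta a_1)\sigma_0/m$ implies $f_1\ge sF/m$.

So (12) yields $e_k>\sum_{l\ge1}N_{kl}e_l$ for $k\ge2$. We apply the minimum principle with the first row of $N$ set to zero, and conclude that

$$
e_1\ge0,\qquad e_k>0\quad(2\le k\le j). \tag{13}
$$

### 4.3. Second derivatives

Put $d_k=f_k''-2\lambda f_k'$. By (10),

$$
d_k=\sum_{l\ge1}M_{kl}d_l+2\sum_{l\ge0}M'_{kl}e_l. \tag{14}
$$

The last sum contains the negative number $e_0$, so we need to look at $M'$ more closely. Let $\varphi_i^{1}$ and $\varphi_i^{0}$ be the values of (8) at $\sigma_0=1$ and $\sigma_0=0$. Row $k$ of $M'$ arises from the polynomial

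$$
\prod_{i\le k}\varphi_i^1-\prod_{i\le k}\varphi_i^0
=\sum_{i=1}^k\frac{\beta_D+\delta a_i}{m}\prod_{i'<i}\varphi^1_{i'}\prod_{i<i'\le k}\varphi^0_{i'}.
$$

After averaging over $\tau$, this is a nonnegative combination of expressions $(\beta_D+\delta a_i)\prod_{i'\in B}a_{i'}$ with $B\subseteq\{1,\dots,j\}$. Each such expression contributes

$$
\beta_De_{|B|}+\delta e_{|B\cup\{i\}|}
$$

to $\sum_lM'_{kl}e_l$. The contribution is zero by (11) if $B$ is empty, and nonnegative by (13) otherwise. The minimum principle applied to (14) now gives $d_k\ge0$ for all $k\ge1$.

If $j\ge2$, the term with $k=2$, $i=1$ and $B=\{1,2\}$ has a positive coefficient, because $\varphi_2^0$ contains $\delta a_1a_2/m$. It contributes $\beta_Ce_2>0$, so $d_2>0$. Since $M_{12}=\delta(j-1)/m>0$, also $d_1>0$. Finally, $(1/F)''=-\delta d_1/F^2$. We have proved the following.

**Result 2.** *Let $\delta>0$. In any group in which an unconditional player of propensity $s$ has $j\ge1$ conditional opponents, their frequency of cooperation satisfies $f_1'>0$ and $f_1''>0$. Moreover $1/[\beta_D+\delta f_1(s)]$ is concave in $s$, and strictly so if $j\ge2$.*

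For $n=2$ the last function is affine, by (7).

### 4.4. Extinction of intermediate types

Assume (1), that is, $b\le0$. Set aside for the moment the case in which $n=2$ and X is an equalizer. Write an intermediate propensity as $s=\theta p+(1-\theta)(1-p)$ with $0<\theta<1$. We will find $\alpha\in(0,1)$ such that

$$
w(s)<\alpha\,w(p)+(1-\alpha)\,w(1-p) \tag{15}
$$

against *every* set of opponents. In other words, playing $s$ is strictly dominated by a lottery that chooses between C and D once, before the game starts.

Suppose first that $\Delta\le0$. If $j\ge1$ then $\kappa=(jf_1+\mathrm E\tau)/m$, so $w''=h\kappa''-2\Delta\kappa'>0$ by Result 2, and (15) holds with $\alpha=\theta$. If $j=0$, it holds for every $\alpha<\theta$. There are finitely many sets of opponents, so any $\alpha$ slightly below $\theta$ works for all of them.

Suppose now that $\Delta>0$, as in the experiment. Then $w$ need not be convex, but it factorizes. Writing $c$ for $c(\kappa(s))$, we have from (4)

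$$
v(s)\equiv w(s)-P+\frac{(T-P)(P-S)}{\Delta}=\frac{h(s)\,c}{\Delta}>0. \tag{16}
$$

If $j=0$, then $c$ is constant. If $j\ge1$, then $c=c_1F+c_0$, where

$$
c_1=\frac{j\Delta}{m\delta}>0,\qquad
c_0=P-S-\frac jm\frac{\Delta\beta_D}{\delta}+\frac{\Delta\,\mathrm E\tau}{m}\ \ge\ -b+\frac{\Delta\,\mathrm E\tau}{m}\ \ge\ 0 .
$$

Thus $1/c$ is obtained by applying the increasing concave function $t\mapsto t/(c_1+c_0t)$ to $1/F$. By Result 2, $1/c$ is concave in $s$. It is strictly concave if $j\ge2$, or if $j=1$ and $c_0>0$.

Choose

$$
\alpha=\frac{\theta\,h(p)}{h(s)},\qquad\text{so that}\qquad 1-\alpha=\frac{(1-\theta)\,h(1-p)}{h(s)} .
$$

This choice does not depend on the opponents. Multiply the concavity inequality for $1/c$ by $\Delta/h(s)$, and then use the inequality between harmonic and arithmetic means:

$$
\frac1{v(s)}\ \ge\ \frac{\alpha}{v(p)}+\frac{1-\alpha}{v(1-p)}\ \ge\ \frac1{\alpha v(p)+(1-\alpha)v(1-p)}. \tag{17}
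$$

The first inequality is strict unless $j=0$, or $j=1$ and $c_0=0$. The second is strict whenever $w(p)\ne w(1-p)$, which is the case for $j=0$. If $j=1$ and $c_0=0$, then $\mathrm E\tau=0$ and $b=0$. So $n=2$, and by (6) $w$ is strictly monotone unless $g=0$, which is the case we set aside. This proves (15). By Appendix A.1, $x_s$ decays exponentially.

It remains to consider $n=2$ with X an equalizer. Then $s$ and D earn the same against X, and D earns strictly more against every unconditional partner. Hence $\frac{d}{dt}\ln(x_s/x_{\rm D})\le-\varepsilon x_s$ for some $\varepsilon>0$. If $\int_0^\infty x_s\,dt$ diverges, this gives $x_s\to0$. If it converges, $x_s\to0$ because $\dot x_s$ is bounded.

Finally, at a rest point containing both C and D we have $W_{\rm C}=W_{\rm D}=\overline W$. In all the cases above it follows that $W(s)<\overline W$, so Appendix A.2 applies. This completes the proof of our main result.

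**Result 3.** *Let $n\ge2$ and $T>R>P\ge S$, and let X satisfy (2), $\beta_D<\beta_C$ and (1). In particular, X may be any strategy satisfying (2) with $\beta_D=0$.*

*(a) From every interior initial condition, the frequency of every intermediate propensity tends to zero.*

*(b) Unless $n=2$ and X is an equalizer, every intermediate propensity is strictly dominated by a lottery between C and D, and its decay is exponential.*

*(c) Every linearly stable rest point of the three-strategy model at which C, D and X coexist remains linearly stable when intermediate propensities are admitted.*

### 4.5. Sharpness for every group size

Result 1 shows that part (a) can fail for pairs when (1) is violated. The domination in part (b) can then fail for every $n$.

Fix $n$, the two costs $T-R$ and $P-S$, and a ratio $\rho=\beta_D/\beta_C<1$ that violates (1). These determine $\Delta>0$ and $b>0$. Take $p_0=q=1/2$ and $\beta_C=\eta$ with $\eta$ small, and let all opponents be conditional, so that $\kappa=f_1$.

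All $M_{kl}$ with $l\ge1$ and all $M'_{kl}$ are $O(\eta)$. By (9) and (10), $f_k'=O(\eta)$ and $f_k''=O(\eta^2)$, and uniformly in $s$,

$$
\kappa=\tfrac12+O(\eta),\quad F=\tfrac{1+\rho}{2}\eta+O(\eta^2),\quad
\kappa'=\frac Fm+O(\eta^2),\quad \kappa''=\frac{2\delta}{m}\kappa'+O(\eta^3).
$$

Choose the remaining payoff difference $R-P$ so that $w'(1/2)=0$, that is, $h=c/\kappa'$ at $s=1/2$. This makes $R-P$ positive and of order $1/\eta$. Then $h=(mc/F)[1+O(\eta)]$ for all $s$. Since $\delta c-\Delta F=-\delta b$,

$$
w''=h\kappa''-2\Delta\kappa'=2\kappa'\Big[-\frac{\delta b}{F}+O(\eta)\Big].
$$

This is negative for small $\eta$, because $\delta/F\to2(1-\rho)/(1+\rho)$. So $w$ has its unique maximum at $s=1/2$.

**Result 4.** *Fix any $n\ge2$, costs $T-R$ and $P-S$, and a ratio $\beta_D/\beta_C<1$ that violates (1). There are a strategy X with this ratio and a value of $R-P$ for which $s=1/2$ earns strictly more than every other propensity against $n-1$ players of type X.*

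## 5. Conditional cooperators with equal slopes

Now let $\beta_C=\beta_D=\beta$ and $\Delta>0$. This includes plain conditional cooperators with the experimental payoffs. Equation (8) is then linear in the actions, and the hierarchy closes at its first level:

$$
Af_1=q+\frac\beta m\big[(j-1)f_1+s+\mathrm E\tau\big]. \tag{18}
$$

So $\kappa$ is affine in $s$, with slope

$$
\gamma_j=\frac{j\beta}{m\,[mA-\beta(j-1)]},
$$

which vanishes for $j=0$ and increases with $j$. By (4), $w''=-2\Delta\gamma_j$.

Let $s=\theta p+(1-\theta)(1-p)$ be intermediate. The inequality

$$
w(s)>\alpha\,w(p)+(1-\alpha)\,w(1-p) \tag{19}
$$

holds with $\alpha=\theta$ if $j\ge1$, and with any $\alpha>\theta$ if $j=0$. Some $\alpha$ slightly above $\theta$ therefore works for all sets of opponents. This time it is the lottery that is dominated. By Appendix A.1, $x_{\rm C}^\alpha x_{\rm D}^{1-\alpha}$ decays exponentially.

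We can say more about the fate of cooperators. Let $s_0=q/(A-\beta)$ be the frequency of cooperation in a group made only of X players, and assume that $1-p\le s_0<p$. Suppose that some rest point contains cooperators and satisfies $W(s)\le\overline W$ for all $s\in[1-p,p]$. We show that this is impossible.

Such a point must contain X, since otherwise $W$ would be strictly decreasing. So $W$ is strictly concave, $p$ is its unique maximizer on $[1-p,p]$, and only C and X are present.

Put $K=m(A-\beta)(p-s_0)/\beta>0$. Against $j$ conditional players and $m-j$ cooperators, (18) gives $\kappa(s)=p-\gamma_j(K+p-s)$. The corresponding payoff is

$$
w_j(s)=w_0(s)-\gamma_j\,\chi(s),\qquad \chi(s)=h(s)(K+p-s),
$$

and $\chi$ is decreasing for $s\le p$. Against the same opponents, an X player cooperates with frequency

$$
r_j=p-\frac{\beta K}{mA-\beta j}\in[s_0,p),
$$

which decreases with $j$. By linearity her opponents cooperate with frequency $\kappa(r_j)$. By Appendix A.3 we have $\pi\ge r_j\kappa(r_j)$, so (3) shows that she earns at most $w_j(r_j)$.

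Let $J$ be the random number of conditional opponents. Both $\gamma_J$ and $\chi(r_J)$ increase with $J$, so their covariance is nonnegative. Therefore

$$
W_{\rm X}\le\mathrm E\,w_0(r_J)-\mathrm E\gamma_J\;\mathrm E\chi(r_J)=\mathrm E\,W(r_J)<W(p).
$$

This contradicts $W_{\rm X}=W_{\rm C}$. We have obtained the counterpart of Result 3.

**Result 5.** *Let $n\ge2$ and $T+S>R+P$, and let X satisfy (2) with $\beta_D=\beta_C$.*

*(a) Every intermediate propensity can invade every rest point that contains both C and D. If at least one such propensity is admitted, then $\min(x_{\rm C},x_{\rm D})$ tends to zero exponentially from every interior initial condition.*

*(b) If moreover $1-p\le s_0<p$, every rest point that contains cooperators can be invaded by some propensity in $[1-p,p]$.*

## 6. Discussion

We asked whether the division of unconditional players into cooperators and defectors survives when the propensities between them are allowed. Among moody conditional cooperators it does, in every PD and for every group size, because selection removes the intermediate types. Among plain conditional cooperators it does not when $T+S>R+P$. As Sec. 3.2 shows, the difference can be almost invisible in the three-strategy payoff matrix.

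Two effects compete. When $T+S>R+P$, a player who alternates at random profits from defecting against cooperation that she has elicited herself. Moodiness favors consistency instead, because an opponent who has been induced to cooperate becomes more responsive in the next round. Condition (1) ensures that the first effect never lifts an intermediate type above both extremes. In the weak PD of the experiment, where $P=S$, it reduces to $\beta_D=0$, which is the flat response fitted to the data. Since the stability in Result 3(c) is linear, it also survives a sufficiently small positive slope after defection.

Result 2 can be tested without any evolutionary assumption. Place in a group one computer player that cooperates with probability $s$. If the subjects follow a common moody strategy with $\beta_D=0$, their long-run cooperation at $s=1/2$ is at most the *harmonic* mean of its values at $s=p$ and $s=1-p$. For plain conditional cooperators it is exactly the *arithmetic* mean.

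Our results have limits. Result 3 says which unconditional types can survive, not that both extremes do. That still depends on the parameters and the group size. We have kept the conditional strategy fixed, so we explain neither its origin nor its resistance to other conditional strategies. The proof of Result 2 uses the symmetry among the conditional players of a group, and we do not know whether Result 3 holds for $n\ge3$ when they follow different moody strategies. Negative slopes after defection, finitely many rounds and play on a lattice are not covered either.

## Appendix A. Three standard facts

**A.1. Domination** (Akin, 1980; Samuelson and Zhang, 1992). Let $\mu$ and $\nu$ be probability vectors on the types. Suppose that against every set of opponents the $\mu$-average of the payoffs exceeds the $\nu$-average. Let $\varepsilon>0$ be the smallest of these finitely many differences. Along any interior trajectory,

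$$
\frac{d}{dt}\sum_i(\nu_i-\mu_i)\ln x_i=\sum_i(\nu_i-\mu_i)W_i\le-\varepsilon .
$$

Since $\prod_ix_i^{\mu_i}\le1$, it follows that $\prod_ix_i^{\nu_i}=O(e^{-\varepsilon t})$.

**A.2. Absent types** (Hofbauer and Sigmund, 1998). At a rest point on a face of the simplex, the linearization is block triangular. Its eigenvalues are those within the face, together with $W_i-\overline W$ for each absent type $i$. We say that type $i$ can invade if this number is positive.

**A.3. Positive correlations.** Harris's inequality (Harris, 1960) states that two functions of independent random variables, both nonincreasing in every variable, have nonnegative covariance. Generate the game by letting each player cooperate whenever a fresh uniform random number falls below her current probability of cooperating. By (2) that probability is nondecreasing in all the actions of the previous round. Starting from a fixed state, every later action is therefore a nonincreasing function of the random numbers.

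Passing to the stationary limit, any two nondecreasing functions of the actions in one round have nonnegative covariance. This gives the bound $\pi\ge s\kappa$ used in Sec. 5. For a pair of X players with $\delta>0$, the two probabilities $\varphi_1$ and $\varphi_2$ of cooperating in the next round are sums of nondecreasing terms, and both contain $\delta a_1a_2$. Hence

$$
\pi-r^2=\mathrm{Cov}(\varphi_1,\varphi_2)\ge\delta^2\,\mathrm{Var}(a_1a_2)>0,
$$

as used in Sec. 3.3.
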